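# Optimal estimation of linear non-Gaussian acyclic models with bounded errors: the price of the indegree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample complexity of learning a linear non-Gaussian acyclic model (LiNGAM) with $p$ nodes and maximum indegree $d$ has been given as $\Theta(d\log\frac pd)$, with the signal strength treated as a constant. This study asks what the indegree costs when the smallest edge weight $\beta$ is accounted for, for bounded errors such as the uniform and arcsine laws. Suppose that each error has mass of order at least $t^\alpha$ within distance $t$ of either endpoint, where $0<\alpha<2$. For $d\le p^{0.99}$ and $\beta\sqrt d\le1$, the minimax sample size is
$$n=\Theta\big(d^{\,1-\alpha/2}\,\beta^{-\alpha}\log p\big).$$
The dependence on $d$ disappears once the endpoints are blurred at a scale larger than $\beta\sqrt d$. The rate is attained by polynomially many convex programs, without faithfulness and without knowing the ordering, the indegree or the error laws.

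## 1 Introduction

Independent non-Gaussian errors make the graph of a linear structural equation model identifiable from observational data (Shimizu et al., 2006, 2011). Wang and Drton (2020) and Zhao et al. (2022) show that sparse graphs can be recovered from fewer observations than variables. For sub-Gaussian errors and a covariance matrix with bounded eigenvalues, Oh et al. (2025) give upper and lower bounds of order $d\log(p/d)$, in parallel with the Gaussian theory of Gao et al. (2022).

The upper bound of Oh et al. treats the weakest dependence as a constant. Bounded eigenvalues, however, force a node with $d$ parents to have an edge of weight $O(d^{-1/2})$. The cost of many parents is therefore entangled with the cost of weak edges. Moreover, their lower bound uses uniform errors and their simulations use arcsine errors. Both laws end abruptly, which makes weak edges unusually easy to see. This leads to a question: for such errors and a given edge strength, how many samples does the indegree itself cost?

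This study shows that the cost is a fractional power of $d$. If the endpoints have exponent $\alpha\in(0,2)$ down to a scale $\rho\ge0$, the minimax sample size is of order
$$\frac{\log p}{\beta^2}\,\max\{\rho,\ \beta\sqrt d\}^{2-\alpha}.\tag{1}$$

| Errors | $\alpha$ | Minimax sample size |
|---|---|---|
| Arcsine | $1/2$ | $d^{3/4}\beta^{-1/2}\log p$ |
| Uniform | $1$ | $d^{1/2}\beta^{-1}\log p$ |
| Semicircle | $3/2$ | $d^{1/4}\beta^{-3/2}\log p$ |
| Blurred at scale $\rho\ge\beta\sqrt d$ | any in $(0,2)$ | $\rho^{2-\alpha}\beta^{-2}\log p$ |

For uniform errors, the answer is the geometric mean of $d\log p$ and the classical rate $\beta^{-2}\log p$. The order $d\log p$ is correct exactly when $\beta\sqrt d\asymp1$.

Section 2 describes the model and earlier work. Section 3 gives two properties of bounded LiNGAMs. Section 4 presents the algorithm and the matching bounds, and Section 5 lists limitations. All proofs are in the Supplementary.

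## 2 Preliminaries

### 2.1 Problem Settings

Let $G$ be a directed acyclic graph on $V=\{1,\dots,p\}$, $p\ge2$, with parent sets $\mathrm{Pa}(j)$ and maximum indegree $d_{in}\le d$, where $d\ge1$. A node set is *ancestral* if it contains the parents of its members. The *topological layer* $\mathcal A_r$ consists of the nodes outside $\mathcal A_0\cup\dots\cup\mathcal A_{r-1}$ whose parents all lie in that union. We observe $n$ independent copies of $X$, where
$$X_j=\sum_{k\in\mathrm{Pa}(j)}\beta_{k,j}X_k+\epsilon_j ,$$
and the errors are independent and centered, with variances $\sigma_j^2$.

Write $\epsilon=WX$, $A=W^{-1}$ and $\Sigma=\mathrm{Cov}(X)$. Let $W_k$ be the $k$-th row of $W$ and $A_k$ the $k$-th column of $A$, both as column vectors. Thus $W_k$ has support $\mathrm{Pa}(k)\cup\{k\}$ and $k$-th entry one. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_{(q)}$ for the Euclidean norm of the $q$ largest entries of $x$ in absolute value. Restrictions $x_T$ are padded with zeros when needed.

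### 2.2 Bounded LiNGAMs

Fix $\lambda\ge1$ and $\alpha\in(0,2)$. The symbols $c,C$ denote positive constants depending only on $(\lambda,\alpha)$.

**Assumption 1 (Dependency).** The eigenvalues of $\Sigma$ lie in $[1/\lambda,\lambda]$.

**Assumption 2 (Endpoints).** Each error satisfies $|\epsilon_k|\le\lambda$. If $a_k<b_k$ are the endpoints of its support, then
$$\min\{\Pr(\epsilon_k\le a_k+t),\ \Pr(\epsilon_k\ge b_k-t)\}\ge t^\alpha/\lambda\qquad(\rho\le t\le1).$$

Assumption 1 is that of Oh et al. (2025). It gives $\sigma_k^2=W_k^\top\Sigma W_k\ge1/\lambda$ and $\sigma_k^2\le\Sigma_{kk}\le\lambda$. Since $W\Sigma W^\top=\mathrm{diag}(\sigma_k^2)$, it follows that $\|W\|,\|A\|\le\lambda$.

Assumption 2 is only a lower bound on endpoint mass. The error laws may differ, and need not be symmetric or have densities. The lengths $L_k=b_k-a_k$ lie in $[2/\lambda,2\lambda]$.

### 2.3 Relevant Algorithms

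Theorem 5 of Oh et al. (2025) asks for $n\gtrsim\tau_1^{-4}d\log(p/d)$, where $\tau_1$ is the smallest nonzero normalized squared distance covariance among their residuals. If the graph is a star with weights $\beta$, one of their pairs is $(\beta X_k+\epsilon_p,X_k)$. Its statistic is Lipschitz in $\beta$ and vanishes at $\beta=0$, so $\tau_1\le C\beta$. Their guarantee then needs $n\gtrsim\beta^{-4}d\log(p/d)$, and their algorithm searches over subsets of size $d$. Later work treats feedback (Oh et al., 2026) and small-sample residualization (Yanashima et al., 2026).

In fixed dimension, abrupt endpoints are known to permit the estimation rate $n^{-1/\alpha}$ (Ibragimov and Has'minskii, 1981; Smith, 1994). Yi and Neykov (2024) and Compton and Schramm (2026) give finite-sample results for regression with uniform errors. Euclidean error bounds do not yield (1). Even an error of $(d\log p/n)^{1/\alpha}$, followed by thresholding, requires $d\beta^{-\alpha}\log p$ samples, which is too many by a factor $d^{\alpha/2}$. To our knowledge, (1) is new even for support recovery in a single regression.

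Several ingredients below are borrowed.

- The range is a known contrast for bounded sources (Pham, 2000). Finding unmixing rows as vertices of a polytope recalls Spielman et al. (2012).
- Our score is a variant of the FastICA update (Hyvärinen, 1999).
- The support updates follow the multi-stage relaxation of Zhang (2013).
- Ndaoud and Tsybakov (2020) use a pilot and fresh data for optimal support recovery with Gaussian designs.

## 3 New Properties of Bounded LiNGAMs

The first property locates the rows of $W$ to constant accuracy. Let $X'$ be an independent copy of $X$, and define
$$\theta(w)=(L_kA_k^\top w)_{k\in V},\qquad \chi(y)=\min\{(|y|-1)_+,1\}.$$
The linear map $\theta$ and its inverse have norm at most $C$. It sends $W_k/L_k$ to the $k$-th coordinate vector.

**Proposition 3.** *Let Assumptions 1 and 2 hold with $\rho\le\eta/\lambda$, where $0<\eta\le1/3$. There is $\chi_0>0$, depending only on $(\lambda,\alpha,\eta)$, such that:*

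*(i) if $\|\theta(w)\|_1\le1$, then $|w^\top(X-X')|\le1$ almost surely;*

*(ii) if $\mathbb E\chi(w^\top(X-X'))\le\chi_0$, then $\theta(w)$ is within Euclidean distance $4\eta$ of the unit $\ell_1$ ball.*

The second property refines a row. Fix a node $j$, a pilot vector $w^0$, a scale $h$ and a level $\tau$. Let $\psi(z)=1/(1+e^{-z})$. For $w\in\mathbb R^p$, put $Y=w^\top X$ and $Z=(Y-\tau)/h$, and define the *endpoint score*
$$\Psi(w)=h\,\frac{\mathbb E[X\psi(Z)]-\mu\,\mathbb E[XY]}{\mathbb E\psi'(Z)-h\mu},\qquad 
\mu=\frac{\mathbb E[(w^0)^\top X\,\psi(Z)]}{\mathbb E[(w^0)^\top X\,Y]}.\tag{2}$$
Let $\widehat\Psi$ be its version with averages over $n'$ observations. Set
$$\gamma=\mathbb E\,\psi\Big(\frac{\epsilon_j-\tau}{h}\Big),\qquad 
\Pi=I-\frac{A_j(w^0)^\top}{(w^0)^\top A_j},\qquad H=\Pi\Sigma .$$

**Theorem 4.** *Under Assumptions 1 and 2, there is $\bar h=\bar h(\lambda)\in(0,1]$ with the following property. Let $h\le\bar h$, $\|w^0-W_j\|\le\bar h$, $\tau\ge b_j-2h$, and $u=w-W_j$ with $\|u\|\le h$. Then:*

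*(i) $\|\Psi(w)-Hu\|\le C\,\|A^\top u\|_\infty\|u\|/h$;*

*(ii) for any fixed $e$ with $\|e\|\le1$ and any $1\le t\le cn'\gamma$, with probability at least $1-10\exp(-t)$,*
$$|e^\top(\widehat\Psi(w)-\Psi(w))|\le Ch\sqrt{t/(n'\gamma)}.$$

For intuition, about $nh^\alpha$ observations lie within $h$ of an endpoint. The noise in each coordinate is thus about $h^{1-\alpha/2}\sqrt{\log p/n}$, which favors small $h$. But $d$ unresolved coefficients of size $\beta$ blur the residual by $\beta\sqrt d$, so $h$ cannot go below $\max\{\rho,\beta\sqrt d\}$. Equating the noise with $\beta$ gives (1).

The main difficulty is that the remainder in (i) can be of order $h\gg\beta$. It becomes negligible only when the error $u$ is spread over many of the independent components. The algorithm must arrange this without knowing $A$ or the support of $W_j$.

## 4 Algorithm

The algorithm uses small constants $\kappa,\eta$ and large constants $C_1,K$, all determined by $(\lambda,\alpha)$. Given $\beta\le1$ and $\delta\le1/2$, put $\ell=\log(p/\delta)$. For an integer $1\le s\le4\lambda^2/\beta^2$, define
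$$h=\frac{\bar h\beta\sqrt s}{2\lambda},\qquad N=\lceil Ks\ell h^{-\alpha}\rceil,\qquad h_i=2^ih,\qquad M=\lceil\log_4s\rceil ,$$
and let $I_0$ be the largest $i$ with $h_i\le\bar h$. Split the data into disjoint batches:

- one initial batch of size $2N$;
- for $0\le i\le I_0$, two *zoom* batches of size $\lceil2^{-\alpha i/2}N\rceil$;
- for $0\le i\le M$, one *refit* batch of size $\lceil(2^{-i}+\frac1{M+1})N\rceil$.

The total is at most $C_0N$, with $C_0=C_0(\alpha)$. Take the largest allowed $s$ for which $C_0N\le n$. This choice uses neither $d_{in}$ nor $\rho$.

From the initial batch compute the second-moment matrix $\widehat\Sigma$ and the polytope
$$\widehat{\mathcal P}=\{w:\ \|w\|_1\le\lambda^2\sqrt s,\ \ |w^\top(X^{(2i)}-X^{(2i-1)})|\le1\text{ for }i\le N\}.$$
Let $\mathrm{Top}_i(w)$ be the $\lceil n'h_i^\alpha/(8\lambda)\rceil$-th largest value of $w^\top X$ in the first zoom batch $i$, whose size is $n'$. For a node $j$ with pilot $w^0$, define
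$$Q=\widehat\Sigma-\frac{\widehat\Sigma w^0(w^0)^\top\widehat\Sigma}{(w^0)^\top\widehat\Sigma w^0}\succeq0,\qquad \mathrm{Sel}(w)=\{k\ne j:|w_k|\ge\beta/2\},$$
$$\mathrm{Lasso}(w,g,T,\nu)\in\arg\min_{x:\,x_j=1}\ \tfrac12(x-w)^\top Q(x-w)+g^\top x+\nu\sum_{k\notin T\cup\{j\}}|x_k| .$$

**Algorithm 1.** Start with $\mathcal R=\emptyset$. Run Steps 1–3 for every $j\notin\mathcal R$. Add to $\mathcal R$ all retained nodes with $\widehat{\mathrm{Pa}}(j)\subset\mathcal R$, and record their parent sets. Repeat until no node is added.

**Step 1) Screening.** Let $\hat w$ maximize $w_j$ over the vectors in $\widehat{\mathcal P}$ supported on $\mathcal R\cup\{j\}$. Retain $j$ in this pass if $\hat w_j\ge1/(2\lambda)$ and
$$\max\{\|w'-w''\|_\infty:\ w',w''\in\widehat{\mathcal P},\ \|w'+w''-2\hat w\|\le\eta^{2/3}\}\le\eta^{1/2}.\tag{3}$$
Obtain $w^0$ from $\hat w/\hat w_j$ by keeping entry $j$ and the $s$ other entries of largest magnitude.

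**Step 2) Zooming.** Start from $w=w^0$. For $i=I_0,\dots,1$, compute $\widehat\Psi(w)$ on the second zoom batch $i$, with scale $h_i$ and level $\mathrm{Top}_i(w)$, and update
$$w\leftarrow\mathrm{Lasso}\big(w,\widehat\Psi(w),\emptyset,\kappa h_i/(2C_1\sqrt s)\big).$$
Call the result $w^1$. Let $\widehat\Psi_i$ be the score on refit batch $i$, with scale $h$ and level $\mathrm{Top}_0(w^1)$.

**Step 3) Parent selection.** Start from $T=\mathrm{Sel}(w^1)$ and repeat the following $M+1$ times.

- *Refit.* Put $x^M=w^1_{T\cup\{j\}}$. For $i=M,\dots,1$, propose $x'=x^i-Q_{TT}^{-1}\widehat\Psi_i(x^i)_T$. Set $x^{i-1}=x'$ if $\|x'-w^1\|\le\sqrt\kappa\,h$, and $x^{i-1}=x^i$ otherwise.
- *Select.* Replace $T$ by $T^+=\mathrm{Sel}\big(\mathrm{Lasso}(x^0,\widehat\Psi_0(x^0),T,\beta/(8C_1))\big)$.

The final $T$ is $\widehat{\mathrm{Pa}}(j)$. If any operation is undefined, $j$ is not retained in this pass.

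Test (3) checks that $\hat w$ is near a vertex of the polytope. Steps 2 and 3 search over all variables, including descendants of $j$, so they also find weak parents outside $\mathcal R$.

The refit spreads out the error. It always restarts from $w^1$, so it depends on earlier selections only through $T$. This allows the same batches to be reused at no cost in the rate.

### 4.1 Theoretical Guarantees

#### 4.1.1 Required Assumptions

**Assumption 5 (Minimal Signal).** Every edge satisfies $|\beta_{k,j}|\ge\beta$, where $0<\beta\le1$.

This concerns only the edge weights, so paths may cancel arbitrarily. Together with Assumption 1, it implies $\beta\sqrt{d_{in}}\le\lambda$. Let $\mathcal M_{p,d}(\lambda,\alpha,\rho,\beta)$ be the class of models with $d_{in}\le d$ that satisfy Assumptions 1, 2 and 5.

#### 4.1.2 Consistency

**Theorem 6.** *There are $\rho_0,C^*>0$, depending only on $(\lambda,\alpha)$, such that the following holds. If $0\le\rho\le\rho_0$ and*
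$$n\ge C^*\beta^{-2}\max\{\rho,\beta\sqrt d\}^{2-\alpha}\log(p/\delta),$$
*then, for every model in $\mathcal M_{p,d}(\lambda,\alpha,\rho,\beta)$, Algorithm 1 returns $G$ with probability at least $1-\delta$.*

#### 4.1.3 Sample Optimality

**Lemma 7.** *There are $\lambda_0,\rho_1,c^*>0$, depending only on $\alpha$, such that the following holds. Let $\lambda\ge\lambda_0$, $\rho\le\rho_1$, $p\ge17$, $d\le p/2$ and $\beta\sqrt d\le1$. If*
$$n\le c^*\beta^{-2}\max\{\rho,\beta\sqrt d\}^{2-\alpha}\log(p/d),$$
*then every estimator errs with probability at least $1/2$ on some model in $\mathcal M_{p,d}(\lambda,\alpha,\rho,\beta)$. This holds even if the ordering and the common error law are known. When $\rho\le\beta\sqrt d$, that law can be taken to be $\mathrm{Beta}(\alpha,\alpha)$ on $[-1,1]$.*

At $\alpha=1$ and $\beta=d^{-1/2}$, this gives the order $d\log(p/d)$ stated in Lemma 6 of Oh et al. (2025). Their argument uses pairwise Kullback–Leibler divergences between uniform models. For distinct supports, one of the two divergences is infinite, so our proof uses a common reference law instead.

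**Corollary 8.** *Under the parameter conditions of Theorem 6 and Lemma 7, let $d\le p^{1-\varsigma}$ for a fixed $\varsigma>0$. The smallest $n$ permitting worst-case error probability $1/4$ is of order (1), with constants depending only on $(\lambda,\alpha,\varsigma)$. Algorithm 1 attains this order.*

## 5 Conclusion

For errors with abrupt endpoints, the indegree multiplies the sample size by $d^{1-\alpha/2}$, provided the endpoints are sharper than $\beta\sqrt d$. Not knowing the ordering or the error laws, and restricting to convex programs, cost only constant factors.

The results are theoretical, and no experiments are reported. The constants are large, and the tuning uses $(\lambda,\alpha,\beta)$. For $d=p^{1-o(1)}$, the two bounds differ by the factor $\log p/\log(p/d)$. Closing this gap, adapting to $\alpha$, and treating the boundary case $\alpha=2$ are left open.

# Supplementary

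## 6 Computational Complexity of Algorithm 1

At most $p^2$ pairs $(\mathcal R,j)$ are examined. For each, Step 1 solves one linear program and $p$ second-order cone programs, one for each coordinate in (3). Since $s\le n$ and $h^{-\alpha}\le n$, both $I_0$ and $M$ are $O(\log n)$. Steps 2 and 3 therefore solve $O(\log n)$ convex quadratic programs and $O(\log^2n)$ linear systems. Every program has size polynomial in $(n,p)$, with an exponent that does not depend on $d$. The analysis treats these programs as solved exactly.

## 7 Proof for Proposition 3

Let $D_k=(\epsilon_k-\epsilon_k')/L_k$. These variables are independent, symmetric and bounded by one, with variance at least $c$. With $\theta=\theta(w)$, we have $w^\top(X-X')=\sum_k\theta_kD_k$. This proves (i).

For (ii), Assumption 2 at $t=\eta/\lambda$ gives
$$\Pr(D_k\ge1-\eta)\ge\pi_0:=(\eta/\lambda)^{2\alpha}/\lambda^2 .$$
Let $F$ index the $m$ largest entries of $|\theta|$, or all entries if $p\le m$. The integer $m$ is chosen below. By symmetry of the remaining terms, the sum is at least $(1-\eta)\|\theta_F\|_1$ with probability at least $\pi_0^m/2$. If $\chi_0<\eta\pi_0^m/2$, this forces
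$$\|\theta_F\|_1\le\frac{1+\eta}{1-\eta}\le1+3\eta,\qquad\text{and hence}\qquad\|\theta_{F^c}\|_\infty\le2/m .$$

Suppose that $\|\theta_{F^c}\|>\eta$. Then $\sum_{k\notin F}\theta_kD_k$ has standard deviation at least $c\eta$ and summands bounded by $2/m$. By the Berry–Esseen theorem, it exceeds 2 with probability at least $\pi_1-C/(m\eta)$, where $\pi_1$ is the standard normal tail at $2/(c\eta)$. Choose $m$ so that this is at least $\pi_1/2$.

The sum over $F$ is nonnegative with probability at least $1/2$, so $\mathbb E\chi\ge\pi_1/4$. This is impossible if $\chi_0<\pi_1/4$. Hence $\|\theta_{F^c}\|\le\eta$, and $\theta_F/(1+3\eta)$ is the required point of the $\ell_1$ ball. ∎

## 8 Proof for Theorem 4

**Moments.** Both $\log\psi$ and $\log\psi'$ are 1-Lipschitz, and $|\psi''|\le\psi'\le\psi\le1$. Put $v=A^\top u$, so that $Y=\epsilon_j+v^\top\epsilon$ and $\|v\|\le\lambda h$. With $Z^*=(\epsilon_j-\tau)/h$ and $\|e\|\le1$,
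$$|Z-Z^*|\le\lambda^2+|B|,\qquad|e^\top X|\le\lambda^2+|B'|,$$
where $B$ and $B'$ are linear forms in $(\epsilon_k)_{k\ne j}$ whose coefficient vectors have norm at most $\lambda$. They are sub-Gaussian by Hoeffding's lemma, and independent of $Z^*$. Therefore
$$\mathbb E[\psi(Z)|e^\top X|^m]\le\gamma\,\mathbb E\big[\exp(\lambda^2+|B|)(\lambda^2+|B'|)^m\big]\le\gamma\,C^{m+1}m!\qquad(m\ge0).\tag{4}$$

Since $Z^*\le2$, we have $\psi'(Z^*)\ge\psi(Z^*)/9$, and so $\mathbb E\psi'(Z)\ge c\gamma$. For small $\bar h$, we also have $(w^0)^\top\Sigma w\ge1/(2\lambda)$ and $(w^0)^\top A_j\ge1/2$. Thus $|\mu|\le C\gamma$ and $\|\Pi\|\le C$. After decreasing $\bar h$,
$$\mathbb E\psi'(Z)-h\mu\ge c\gamma.\tag{5}$$

**Part (i).** For $k\ne j$, let $Z_k=Z-v_k\epsilon_k/h$, which is independent of $\epsilon_k$. Between $Z_k$ and $Z$, we have $|\psi''|\le C\psi(Z)$. Taylor's formula, $\mathbb E\epsilon_k=0$ and (4) give
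$$\mathbb E[\epsilon_k\psi(Z)]=\frac{\sigma_k^2v_k}{h}\mathbb E\psi'(Z_k)+O\Big(\frac{\gamma v_k^2}{h^2}\Big)=\frac{\sigma_k^2v_k}{h}\mathbb E\psi'(Z)+O\Big(\frac{\gamma v_k^2}{h^2}\Big).$$
Also $\mathbb E[\epsilon_kY]=\sigma_k^2v_k$. By (2) and (5), the vector $\phi=W\Psi(w)$ satisfies $|\phi_k-\sigma_k^2v_k|\le Cv_k^2/h$ for $k\ne j$.

The choice of $\mu$ makes $(w^0)^\top\Psi(w)=0$, so $\Psi(w)=\Pi\Psi(w)$. Moreover, $\Pi A_j=0$ and $\Sigma u=\sum_kA_k\sigma_k^2v_k$. Consequently
$$\Psi(w)-Hu=\Pi\sum_{k\ne j}A_k(\phi_k-\sigma_k^2v_k).$$
Its norm is at most $C(\sum_kv_k^4)^{1/2}/h\le C\|v\|_\infty\|u\|/h$.

**Part (ii).** The number $e^\top\Psi(w)/h$ is a rational function of the five bounded quantities
$$\frac{\mathbb E[e^\top X\psi(Z)]}\gamma,\quad\frac{\mathbb E[(w^0)^\top X\psi(Z)]}\gamma,\quad\frac{\mathbb E\psi'(Z)}\gamma,\quad e^\top\Sigma w,\quad(w^0)^\top\Sigma w .$$
Its denominators are at least $c$. It is therefore $C$-Lipschitz on a neighborhood of radius $c$.

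Bernstein's inequality states that if $\mathbb E|U|^m\le v_0C^mm!$ for all $m\ge2$, then an average of $n'$ copies of $U$ deviates from its mean by at most $C'(\sqrt{v_0t/n'}+t/n')$, with probability at least $1-2\exp(-t)$. By (4), it applies to the first three numerators with $v_0=\gamma$. It applies to the last two quantities with $v_0=1$. All five quantities are thus estimated within $C\sqrt{t/(n'\gamma)}$, which proves (ii). ∎

## 9 Proof for Theorem 6

### 9.1 Notations

In this section, $c$ and $C$ do not depend on $\kappa,\eta,K$. We choose $\kappa$ small, then $\eta$ small, then $K$ large, and put $\rho_0=\min\{\eta/\lambda,\bar h/2\}$.

Let $s_0=\max\{1,d_{in},\lceil(2\lambda\rho/(\bar h\beta))^2\rceil\}$. Then $s_0\le4\lambda^2/\beta^2$ and $\beta\sqrt{s_0}\le C\max\{\rho,\beta\sqrt d\}$. Since $N\asymp K\ell\beta^{-2}(\beta\sqrt s)^{2-\alpha}$, a large $C^*$ ensures $s\ge s_0$. Hence
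$$d_{in}\le s,\qquad\rho\le h\le\bar h,\qquad h\le\beta\sqrt s,\qquad N\ge Ks\ell .$$

Put $\|x\|_\star=\|x\|+\|x\|_1/\sqrt s$. With probability at least $1-\delta/2$, the initial batch satisfies
$$|x^\top(\widehat\Sigma-\Sigma)y|\le\kappa\|x\|_\star\|y\|_\star\ \text{ for all }x,y,\qquad\sup_{w\in\widehat{\mathcal P}}\mathbb E\chi(w^\top(X-X'))\le\chi_0.\tag{6}$$

For the first bound, Bernstein's inequality and a net give deviation $C\sqrt{s\ell/N}$ on pairs of $s$-sparse unit vectors. Sorting the entries of any $x$ into blocks of size $s$ writes it as a sum of $s$-sparse vectors whose norms add up to at most $\|x\|_\star$.

For the second, the empirical mean of $\chi$ vanishes on $\widehat{\mathcal P}$. Symmetrization, contraction and bounded differences bound its uniform deviation over $\|w\|_1\le\lambda^2\sqrt s$ by $C\sqrt{s\ell/N}$ (Wainwright, 2019, Chapters 4–5).

We condition on an initial batch satisfying (6). Fix an ancestral set $\mathcal R$ and $j\notin\mathcal R$, and write $w^*=W_j$ and $S=\mathrm{Pa}(j)$.

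### 9.2 Useful Lemmas

**Lemma 9 (Screening).** *If $S\subset\mathcal R$, Step 1 retains $j$. Whenever Step 1 retains $j$, we have $\|w^0-w^*\|_\star\le\kappa\bar h/2$.*

*Proof.* By Proposition 3 and (6), $\theta(\widehat{\mathcal P})$ lies within $4\eta$ of the unit $\ell_1$ ball. It also contains that ball, because $\|W_k/L_k\|_1\le\lambda^2\sqrt s$. No node of $\mathcal R$ descends from $j$, so $\theta_j(\hat w)=L_j\hat w_j$.

Suppose that $S\subset\mathcal R$. Then $W_j/L_j$ is feasible, so $\hat w_j\ge1/(2\lambda)$ and $\theta_j(\hat w)\ge1$. For a pair in (3), the numbers $\theta_j(w')$ and $\theta_j(w'')$ are each at most $1+4\eta$, and their sum is at least $2-C\eta^{2/3}$. Both $\theta(w')$ and $\theta(w'')$ are therefore within $C\eta^{2/3}$ of the $j$-th coordinate vector. So (3) holds for small $\eta$.

Conversely, suppose that $j$ is retained. Take $\bar\theta$ in the $\ell_1$ ball within $4\eta$ of $\theta(\hat w)$. Then $\bar\theta_j\ge1/(2\lambda^2)$. For $k\ne j$, let $t=\min\{\bar\theta_j,|\bar\theta_k|\}$. The two points
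$$\theta^{-1}(\bar\theta)\pm t\big(W_j/L_j-\mathrm{sign}(\bar\theta_k)W_k/L_k\big)$$
are feasible in (3). In the coordinate of whichever of $j,k$ comes later in a causal ordering, they differ by at least $t/\lambda$. Thus $t\le\lambda\sqrt\eta<\bar\theta_j$, which gives $|\bar\theta_k|\le\lambda\sqrt\eta$.

It follows that $\sum_{k\ne j}\bar\theta_k^2\le\lambda\sqrt\eta$, and so $\|\hat w/\hat w_j-w^*\|\le C\eta^{1/4}$. Keeping the largest entries at most doubles this error and makes the difference $2s$-sparse. A small $\eta$ finishes the proof. ∎

Assume from now on that Step 1 retains $j$. Let $H^*=\Sigma-\Sigma w^*w^{*\top}\Sigma/\sigma_j^2$. Since $\Sigma w^*=\sigma_j^2A_j$, Lemma 9 gives $\|H-H^*\|\le C\kappa$. Together with (6), it also gives
$$|x^\top(Q-H)y|+|x^\top(Q-H^*)y|\le C\kappa\|x\|_\star\|y\|_\star .\tag{7}$$
If $u_j=0$, then $|t|\le\|u-tw^*\|$ for all $t$. Hence $u^\top H^*u=\min_t(u-tw^*)^\top\Sigma(u-tw^*)\ge c\|u\|^2$. For small $\kappa$, therefore,
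$$u^\top Qu\ge c\|u\|^2\qquad\text{if }u_j=0\text{ and }\|u\|_\star\le6\|u\|.\tag{8}$$
In particular, $\|Q_{UU}^{-1}\|\le C$ and $\|Q_{UU'}\|\le C$ for all $U,U'\subset V\setminus\{j\}$ of size at most $2s$.

**Lemma 10 (Level).** *Fix $w$ with $\|w-w^*\|\le\kappa h_i$. With probability at least $1-2\exp(-cn'h_i^\alpha)$, the level $\tau=\mathrm{Top}_i(w)$ satisfies $\tau\ge b_j-2h_i$, and its $\gamma$ at scale $h_i$ is at least $ch_i^\alpha$.*

*Proof.* Put $\pi=h_i^\alpha/(8\lambda)$ and write $Y=\epsilon_j+v^\top\epsilon$ as before. For small $\kappa$, we have $|v_j\epsilon_j|\le h_i/2$. By Chebyshev's inequality, $\sum_{k\ne j}v_k\epsilon_k\ge-h_i/2$ with probability at least $1/2$. Independence and Assumption 2 give $\Pr(Y\ge b_j-2h_i)\ge4\pi$.

The half-line $\{y:\Pr(Y\ge y)<\pi/2\}$ has probability at most $\pi/2$. Chernoff bounds for the two counts show that, with the stated probability, $\tau\ge b_j-2h_i$ and $\Pr(Y\ge\tau)\ge\pi/2$. Then (4) gives $C\gamma\ge\mathbb E\psi(Z)\ge\pi/4$. ∎

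**Lemma 11 (Lasso step).** *There are constants $c_1,C_1$ with the following property. Let $T\subset V\setminus\{j\}$ with $|S\cup T|\le2s$, and let $q$ be an integer with $\max\{1,|S\setminus T|\}\le q\le s$. There is a set $\mathcal E$ of at most $(5p)^q$ vectors with $\|e\|_\star\le1$, depending only on $(Q,S,T,q)$, such that if $w_j=1$ and*
$$\zeta=g-Q(w-w^*)\quad\text{satisfies}\quad\max_{e\in\mathcal E}|e^\top\zeta|\le c_1\nu\sqrt q,$$
*then $x^+=\mathrm{Lasso}(w,g,T,\nu)$ exists and $\|x^+-w^*\|_{(q)}\le C_1\nu\sqrt q$. If $T=\emptyset$ and $q=s$, the same bound holds for $\|x^+-w^*\|_\star$.*

*Proof.* Let $U=S\cup T$ and $U^c=V\setminus(U\cup\{j\})$. Define a linear map $\Gamma$ by
$$(\Gamma\zeta)_U=Q_{UU}^{-1}\zeta_U,\qquad(\Gamma\zeta)_{U^c}=\zeta_{U^c}-Q_{U^cU}Q_{UU}^{-1}\zeta_U .$$
For a $q$-sparse unit vector $y$, the vector $\Gamma^\top y$ is $3s$-sparse and has norm at most $C$. Take $1/2$-nets of the $q$-sparse unit spheres, and let $\mathcal E$ consist of their images under $\Gamma^\top$, divided by a constant. For small $c_1$, the hypothesis then gives $\|\Gamma\zeta\|_{(q)}\le\nu\sqrt q/2$.

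Put $x^\circ=w^*-(\Gamma\zeta)_U$. At $x^\circ$, the gradient of the smooth part of the objective is zero on $U$ and equals $\Gamma\zeta$ on $U^c$. Outside its $q$ largest entries, $\Gamma\zeta$ is bounded by $\nu/2$. Hence any feasible $x^\circ+\Delta$ whose objective value is at most that of $x^\circ$ satisfies
$$\tfrac12\Delta^\top Q\Delta+\tfrac\nu2\|\Delta_{U^c}\|_1\le\tfrac\nu2\sqrt q\,\|\Delta\|+\nu\|\Delta_{S\setminus T}\|_1\le\tfrac32\nu\sqrt q\,\|\Delta\| .$$
This implies $\|\Delta\|_\star\le6\|\Delta\|$, and (8) gives $\|\Delta\|_\star\le C\nu\sqrt q$. The sublevel set is compact, so a minimizer exists. Both claims follow from the triangle inequality, using $|U|\le s$ for the second. ∎

To follow Step 3, define
$$\mathrm{err}(T)=|T\setminus S|+\|w^*_{S\setminus T}\|^2/\beta^2\ \ge\ |T\triangle S|,\qquad q(T)=\max\{1,\lceil\mathrm{err}(T)\rceil\}.$$
If $T=\mathrm{Sel}(x)$, each $k\in T\triangle S$ has $|x_k-w^*_k|\ge\max\{\beta,|w_k^*|\}/2$. Therefore
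$$\mathrm{err}(T)\le4\|(x-w^*)_{T\triangle S}\|^2/\beta^2.\tag{9}$$
Call $T$ *near* if $\mathrm{err}(T)\le4\kappa^2h^2/\beta^2$. A near set has $q(T)\le s$ and $|S\cup T|\le2s$.

**Lemma 12 (Refit).** *Condition on the zoom batches. Suppose that $\|w^1-w^*\|\le\kappa h$ and that the conclusion of Lemma 10 holds for $\mathrm{Top}_0(w^1)$. For each fixed near set $T$, with $q=q(T)$,*
$$\Pr\{\mathrm{err}(T^+)\le q/16\}\ge1-\frac{\delta}{4p^2}(2p)^{-q}.$$

*Proof.* **The recursion.** Put $U=S\cup T$ and $u^i=x^i-w^*$. We have $\|x^M-w^1\|\le3\kappa h$. The acceptance rule therefore ensures $\|u^i\|\le2\sqrt\kappa\,h$ for every $i$, and $u^i$ is supported on $U$. By Theorem 4(i),
$$\zeta^i:=\widehat\Psi_i(x^i)-Qu^i=(H-Q)u^i+r^i+\xi^i,\qquad\|r^i\|\le C\sqrt\kappa\,\|A^\top u^i\|_\infty,\tag{10}$$
where $\xi^i=\widehat\Psi_i(x^i)-\Psi(x^i)$.

Let $J$ be $Q_{TT}^{-1}$ padded with zeros. The matrix $I-JQ$ annihilates vectors supported on $T$. So the proposal made from $x^i$ satisfies
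$$x'-w^*=f-J\zeta^i,\qquad f=-(I-JQ)w^*_{S\setminus T},\qquad\|f\|\le C\min\{\kappa h,\beta\sqrt q\}.\tag{11}$$

**Test directions.** Let $\mathcal E_0$ be the set in Lemma 11. Given $\mathcal E_i$, define
$$\mathcal F_i=\{((H-Q)^\top e)_U/\kappa:e\in\mathcal E_i\}\cup\{A_1,\dots,A_p\},$$
$$\mathcal E_{i+1}=\{Jy/\|Jy\|_\star:y\in\mathcal F_i,\ Jy\ne0\}.$$
By (7) and (8), every $y\in\mathcal F_i$ has $\|y\|\le C$ and $\|Jy\|_\star\le C$. These sets do not depend on the refit batches, and $|\mathcal E_i|\le(5p)^q+ip$.

**Noise.** Let $i_*\le M$ be the least nonnegative integer with $4^{i_*}\ge s/q$. We claim that, with the stated probability,
$$\max_{e\in\mathcal E_i}|e^\top\xi^i|\le\kappa2^i\beta\sqrt q\quad\text{and}\quad\|\xi^i_T\|\le\kappa h\qquad(0\le i\le i_*).\tag{12}$$
Refit batch $i$ is independent of $x^i$, and its size $n_i$ satisfies
$$n_i\gamma\ge cKs\ell\max\{2^{-i},1/(M+1)\}.$$
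Take $t_i=C_2(i+1)q\ell$, with $C_2$ a large absolute constant. For $i\le i_*$,
$$t_i/(n_i\gamma)\le C4^iq/(Ks)\le C/K .$$
Theorem 4(ii) and $h\le\beta\sqrt s$ give the first bound in (12) for large $K$.

For the second, note that $|T|\le\min\{2s,p\}$, which implies $|T|(M+1)\le Cs\ell$. Apply Theorem 4(ii) with $t=t_i+2|T|$ on a $1/2$-net of the unit sphere of $\mathbb R^T$, of size at most $5^{|T|}$. Again $t/(n_i\gamma)\le C/K$, so the second bound follows.

The total failure probability is at most $10\sum_{i\ge0}((5p)^q+ip+1)\exp(-t_i)$. For large $C_2$, this is within the stated bound.

**Contraction.** Assume (12). For $1\le i\le i_*$, (7) and (10) give $\|\zeta^i_T\|\le C\kappa h$. By (11), $\|x'-w^1\|\le C\kappa h\le\sqrt\kappa\,h$, so these proposals are accepted.

Put $z_i=\max_{e\in\mathcal E_i}|e^\top\zeta^i|$. By (10) and (12),
$$z_i\le C\sqrt\kappa\max_{y\in\mathcal F_i}|y^\top u^i|+\kappa2^i\beta\sqrt q .$$
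The maximum is at most $Ch$ for $i=i_*$. For $i<i_*$, (11) bounds it by $C(\beta\sqrt q+z_{i+1})$. Taking $\kappa$ small makes the coefficient of $z_{i+1}$ at most $1/4$. Since $4^{-i_*}h\le\beta\sqrt q$, unrolling gives
$$z_0\le C\sqrt\kappa\Big(\beta\sqrt q\sum_{i\ge0}2^{-i}+4^{-i_*}h\Big)\le C\sqrt\kappa\,\beta\sqrt q .$$

For small $\kappa$, Lemma 11 applies with $\nu=\beta/(8C_1)$ and gives $\|x^+-w^*\|_{(q)}\le\beta\sqrt q/8$. Each element of $T^+\triangle S$ contributes an entry of size at least $\beta/2$, so there are fewer than $q$ of them. Now (9) gives $\mathrm{err}(T^+)\le q/16$. ∎

The proof uses nothing about the proposals with $i>i_*$ except the acceptance rule. An undefined refit proposal is accordingly treated as a rejected proposal, and does not discard $j$.

### 9.3 Completion of the Proof

**Step 2.** We show that $\|w-w^*\|_\star\le\kappa h_i$ before round $i$. For $i=I_0$, this follows from Lemma 9 and $h_{I_0}>\bar h/2$.

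Zoom batch $i$ has $n'h_i^\alpha\ge Ks\ell2^{\alpha i/2}$. Apply Lemma 10. Then apply Theorem 4(ii) with $t=C_3s\ell2^{\alpha i/2}$ to the directions of Lemma 11 for $T=\emptyset$ and $q=s$. Together with (7) and Theorem 4(i), this gives
$$\max_{e\in\mathcal E}|e^\top\zeta|\le C\kappa^2h_i+Ch_i/\sqrt K\le c_1\kappa h_i/(2C_1).$$
By Lemma 11, the new error is at most $\kappa h_i/2=\kappa h_{i-1}$. A last use of Lemma 10, at $i=0$, establishes the hypotheses of Lemma 12. For large $C_3$ and $K$, the failure probabilities sum over $i$ to at most $\delta/(4p^2)$.

**Step 3.** At most $p^q$ sets $T$ have $q(T)=q$, because $|T\triangle S|\le q$. So the conclusion of Lemma 12 holds for all near sets simultaneously, except with probability $\delta/(4p^2)$.

The initial set $\mathrm{Sel}(w^1)$ is near by (9). If $T\ne S$, then $q(T)\le2\,\mathrm{err}(T)$, so $\mathrm{err}(T^+)\le\mathrm{err}(T)/8$ and $T^+$ is near. If $T=S$, then $\mathrm{err}(T^+)<1$, so $T^+=S$. After $M+1$ repetitions the error is below one, and $\widehat{\mathrm{Pa}}(j)=S$.

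**All nodes.** Apply this argument to the at most $p^2$ deterministic pairs with $\mathcal R=\mathcal A_0\cup\dots\cup\mathcal A_{r-1}$, $r\ge0$, and $j\notin\mathcal R$. Including (6), the total failure probability is at most $\delta$.

Outside the failure event, every node of $\mathcal A_r$ is retained, and every retained node receives its true parent set. The pass therefore adds exactly $\mathcal A_r$. Induction on $r$ shows that the output is $G$. ∎

## 10 Proof for Lower Bound of Sample Complexity

We prove Lemma 7. Here the constants depend only on $\alpha$, and $y=1-|x|$.

**Case $\rho\le\beta\sqrt d$.** Give all errors the density $f(x)\propto(1-x^2)^{\alpha-1}$ on $(-1,1)$. For each $d$-subset $S$ of $\{1,\dots,p-1\}$, let $P_S$ be the model
$$X_k=\epsilon_k\quad(k<p),\qquad X_p=B+\epsilon_p,\qquad B=\beta\sum_{k\in S}X_k .$$
Since $\beta\sqrt d\le1$, we have $\|A\|,\|W\|\le2$. These models belong to the class when $\lambda_0$ is large.

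Put $t=\beta\sqrt d/4$. Then $\mathbb EB=0$ and $\mathbb E|B|^m\le Ct^m$ for $m\le3$. Define $g=f$ where $y\ge t$, and $g(x)=f(1-t)\exp((y-t)/t)$ on the rest of the real line. Then $\int g\le1+Ct^\alpha$.

Let $P_\circ$ have the same first $p-1$ coordinates as $P_S$, and an independent last coordinate with density proportional to $g$. With $\varphi=\log g$,
$$\mathrm{KL}(P_S\|P_\circ)=\log\textstyle\int g+\mathbb E\log\dfrac{f(\epsilon_p)}{g(\epsilon_p)}+\mathbb E[\varphi(\epsilon_p)-\varphi(\epsilon_p+B)].$$
The first term is at most $Ct^\alpha$. The second is at most $C\int_0^ty^{\alpha-1}(1+\log(t/y))\,dy\le Ct^\alpha$.

For the third, $\varphi$ is $(C/t)$-Lipschitz, and $|\varphi''|\le C/y^2$ where $y>t$. For $y\ge2t$, treating $|B|\le y/2$ and $|B|>y/2$ separately gives
$$|\varphi(x+B)-\varphi(x)-\varphi'(x)B|\le C\,\frac{B^2+|B|^3/t}{y^2}.$$
For $y<2t$, use the Lipschitz bound. Since $\mathbb EB=0$ and $\alpha<2$, the third term is at most
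$$C\int_0^1y^{\alpha-1}\min\{1,t^2/y^2\}\,dy\le Ct^\alpha .$$

For uniformly random $S$, the mutual information between $S$ and the sample is at most $n\max_S\mathrm{KL}(P_S\|P_\circ)$. By Fano's inequality, the error probability is at least
$$1-\frac{Cn(\beta\sqrt d)^\alpha+\log2}{\log\binom{p-1}d}.$$
The denominator is at least $\max\{\log16,\ cd\log(p/d)\}$. So the error probability is at least $1/2$ for small $c^*$.

**Case $\rho>\beta\sqrt d$.** Give all errors the density
$$f(x)\propto\min\{y/\rho,1\}^2\max\{y,\rho\}^{\alpha-1},\qquad|x|\le1 .$$
The normalizing constant and the variance are bounded above and below, and Assumption 2 holds for large $\lambda_0$. The function $\sqrt f$ is Lipschitz on $\mathbb R$, and direct integration gives $\int((\sqrt f)')^2\le C\rho^{\alpha-2}$.

Form $\lfloor p/2\rfloor$ disjoint pairs of nodes. Independently in each pair, include an edge of weight $\beta$ from the first node to the second with probability $1/2$. All resulting models belong to the class.

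An edge shifts the second variable by at most $\beta$. Hence the Hellinger affinity between the two laws of a pair is
$$\mathfrak a\ge1-C\beta^2\rho^{\alpha-2}\ge\exp(-2C\beta^2\rho^{\alpha-2}),$$
where the last step uses $\beta^2\rho^{\alpha-2}\le\rho_1^\alpha$ with $\rho_1$ small.

For small $c^*$, the Bayes error for each pair is at least $\mathfrak a^{2n}/4\ge p^{-1/4}/4$. The posterior factorizes over the pairs. Thus the probability of recovering all of them is at most $\exp(-\lfloor p/2\rfloor p^{-1/4}/4)\le1/2$. ∎
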